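# Nonlinear Local Feedback Restores Gaussian Coherence in Consensus Networks Driven by Symmetric Stable Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the damage done to a consensus network by heavy-tailed noise can be undone by local feedback. Each agent is driven by an independent symmetric $\alpha$-stable Lévy motion, $0<\alpha<2$, and applies a memoryless function of relative measurements. On the $d$-dimensional torus, undirected linear protocols of bounded range and gain lose coherence whenever $d(\alpha-1)\le 2$. For $d\ge2$ and $\alpha>1$ we give an explicit nearest-neighbor protocol of linear growth that restores the Gaussian scaling on all large tori: for $p<\alpha$, the $L^p$ norm of every steady-state difference is comparable to the square root of the effective resistance. For $\alpha\le1$ the same holds with any growth exponent above $2-\alpha$. On every connected graph with weighted degrees at most one and at least $1+4/\alpha$ nodes, a Lipschitz protocol of range $O(1/\alpha)$ gives the cumulative scale of the complete graph, and leaves a remainder controlled by the $\mathcal H_2$ measure. If growth is unrestricted, a nearest-neighbor protocol makes the steady state exactly Gaussian on every connected graph. These protocols do not preserve the average. For $1<\alpha<1+1/d$, no average-preserving control with bounded mean link flows keeps the mean deviation bounded on large tori.

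**Index Terms.** Consensus, heavy-tailed noise, network coherence, nonlinear feedback, effective resistance.

## I. Introduction

Large networks of cooperating agents must hold together under disturbances that act everywhere and at all times. For linear consensus with Gaussian noise, the limits are well understood. The variance of the disagreement between two agents is proportional to their effective resistance. On a $d$-dimensional lattice it stays bounded as the network grows exactly when $d\ge3$, and the network is then called coherent [2], [3].

Somarakis and Motee [1] replaced Gaussian noise by $\alpha$-stable noise in order to model shocks. They showed that the output inherits the stability index of the noise, whatever the topology. They measured its size by a cumulative scale $\Sigma_\alpha$, and gave examples in which $\mathcal H_2$-optimal designs cease to be optimal. Their findings suggest that a network can do nothing about the tails, and that effective resistance is the wrong guide in the presence of shocks. We show that both limitations come from the linearity of the protocol.

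### A. Shortcomings of Linear Feedback

A linear protocol shares a shock. An agent that is thrown far away pulls its neighbors in proportion, and the displacement spreads by diffusion. Under stable noise this dilutes large shocks too slowly, and the dimension needed for coherence rises above $2/(\alpha-1)$.

The noise enters the state directly, so it cannot be clipped before it acts. An agent can, however, decline to follow a single outlying neighbor, and return quickly when it is itself the outlier. The danger is that a rule which discounts large differences also weakens the forces that hold distant parts of the network together. Our main technical task is to show that the network does not crack.

### B. Related Literature & Contributions

Dimension-dependent limits of linear feedback under Gaussian noise are studied in [2]–[4]. Nonlinear consensus under heavy-tailed *communication* or *sensing* noise is studied in [5], [6]. There the noise passes through the nonlinearity and the gains decrease with time. Discarding outlying neighbors is also the principle of resilient consensus [7]. We know of no earlier protocol with size-independent steady-state guarantees of Gaussian order under stable process noise.

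Our contributions are the following.

1. Theorem 1 gives lower bounds on tori for linear protocols and for average-preserving controls.
2. Theorems 2 and 3 show that nearest-neighbor feedback can change the tails on any connected graph. They can be made Gaussian, or polynomial with an index given exactly by the cuts of the graph.
3. Theorem 4, the main result, restores the Gaussian scaling on large tori of dimension $d\ge2$. For $\alpha>1$ it uses the same measurements as the standard linear protocol, and feedback of linear growth.
4. Theorem 5 obtains the Gaussian upper bound on general graphs of bounded weighted degree, for every $\alpha$, with a Lipschitz protocol of range $O(1/\alpha)$.

Two ingredients are borrowed. Choosing a drift so that a Lévy-driven equation has a prescribed invariant law goes back to Eliazar and Klafter [8], and the coordinatewise formula that we use is due to Şimşekli [9]. We exploit the fact that it is local when the target law is a Markov field.

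The second ingredient is the representation of gradient fields as Gaussian fields with random link weights [10], together with the FKG inequality for these weights [11], [12]; see [13] for recent work on non-convex potentials. The closest result is that of Sellke [12], whose localization theorems cover link potentials growing like $w\log|s|$ with $w>1$. That range would force feedback of polynomial degree above $2d-\alpha$. Linear growth needs $w<1$, where a single link does not even define a probability law. We reach all $w>1/d$, with the optimal range of moments. The sector decomposition in Lemma 2 is the one used in power counting [14].

## II. Preliminaries

We write $\langle s\rangle=(1+s^2)^{1/2}$ and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The centering matrix is $M_n=I_n-\frac1n\mathbf 1\mathbf 1^T$, and its range is $H=\mathbf 1^\perp$. The constants $c,C$ are positive and may change from line to line.

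*Stable processes.* Let $z_1,\dots,z_n$ be independent Lévy processes with $\mathbb E e^{\mathrm i\theta z_j(t)}=e^{-t|\theta|^\alpha}$. Their Lévy measure $\nu$ is symmetric, and $\nu((v,\infty))=\nu_\alpha v^{-\alpha}$ for a constant $\nu_\alpha>0$.

**Proposition 1** ([15]). *For deterministic $f$, the integral $X=\int f(t)^Tdz(t)$ is symmetric $\alpha$-stable with scale $\sigma$, where $\sigma^\alpha=\int\|f(t)\|_\alpha^\alpha\,dt$, provided this is finite. Moreover $\mathbb E|X|^p=c_{\alpha,p}\sigma^p$ for $0<p<\alpha$, and $r^\alpha\mathbb P(|X|>r)\to2\nu_\alpha\sigma^\alpha$ as $r\to\infty$.*

**Proposition 2** (Echeverría; [16, Theorem 4.9.17]). *Let $\mathcal A:C_c^\infty(H)\to C_0(H)$ be linear and satisfy the positive maximum principle. If a probability law $\pi$ satisfies $\int\mathcal Ag\,d\pi=0$ for all $g$, then the martingale problem for $\mathcal A$ has a stationary solution with marginal $\pi$.*

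**Proposition 3** (FKG; [17]). *Suppose that a law on $(0,\infty)^k$ has a smooth positive density $\varrho$ with $\partial_i\partial_j\log\varrho\ge0$ for $i\ne j$. Then increasing functions are nonnegatively correlated.*

*Algebraic graph theory.* Let $\mathcal G=(\mathcal V,\mathcal E)$ have link weights $a=(a_e)$ and Laplacian $L(a)$. Orient the links arbitrarily, and write $\nabla_ef$ for the difference of $f$ along $e$. The effective resistance is

$$R_{ij}(a)=(e_i-e_j)^TL(a)^+(e_i-e_j)=\max\Big\{(f_i-f_j)^2:\ \sum_ea_e(\nabla_ef)^2\le1\Big\}.\tag{1}$$

It decreases when weights increase (Rayleigh's principle). Let $\mathcal T_{\mathcal G}(a)=\sum_T\prod_{e\in T}a_e$, where $T$ runs over spanning trees. Kirchhoff's theorems say that $L(a)$ has determinant $n\mathcal T_{\mathcal G}(a)$ on $H$, and that $\partial\log\mathcal T_{\mathcal G}/\partial a_e$ is the resistance between the ends of $e$ [18].

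We write $L$ and $R_{ij}$ when the weights are those of the given network. The torus $\mathbb T_N=(\mathbb Z/N\mathbb Z)^d$, $N\ge3$, has $n=N^d$ nodes and unit weights. On it, for $i\ne j$, $R_{ij}$ is of order $\log(1+\operatorname{dist}(i,j))$ if $d=2$ and of order one if $d\ge3$.

## III. Problem Statement

The network evolves according to

$$dx(t)=u(x(t))\,dt+dz(t),\qquad y(t)=M_nx(t).\tag{2}$$

The choice $u=-Lx$ is the model of [1], up to the normalization of the noise. Two assumptions hold throughout.

**Assumption 1.** The graph is simple, undirected and connected, with $n\ge2$ nodes.

**Assumption 2.** The noise $z$ is as in Section II, with $0<\alpha<2$, and is independent of $x(0)$.

**Definition 1.** A *protocol* is a locally Lipschitz map $u:\mathbb R^n\to\mathbb R^n$ with $u(x+s\mathbf 1)=u(x)$ for all $s$. It has *range* $\rho$ if $u_i$ depends only on the differences $x_j-x_i$ with $\operatorname{dist}(i,j)\le\rho$. It has *growth exponent* $\gamma$, with constant $K$, if
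$$|u_i(x)|\le K\Big(1+\max_{\operatorname{dist}(i,j)\le\rho}|x_j-x_i|\Big)^\gamma .$$
A *steady state* is the law of $y(0)$ for a global solution of (2) with $y$ stationary.

**Definition 2.** In a steady state, put

$$\mathcal D_p=\Big(\frac1{n^2}\sum_{i,j}\mathbb E|x_i-x_j|^p\Big)^{1/p},\qquad \Sigma_\alpha=\liminf_{r\to\infty}\frac{r^\alpha}{2\nu_\alpha}\sum_i\mathbb P(|y_i|>r).$$

For $p\ge1$, $\mathcal D_p$ is within a factor two of $(n^{-1}\mathbb E\|y\|_p^p)^{1/p}$. If $y$ is a stable vector, Proposition 1 shows that $\Sigma_\alpha$ is the cumulative scale $\sum_i\sigma_i^\alpha$ of [1].

At $\alpha=2$, the protocol $u=-Lx$ has steady state $\mathcal N(0,L^+)$, so $\|x_i-x_j\|_{L^p}=c_p\sqrt{R_{ij}}$. Our aim is to recover this behavior for $\alpha<2$, with range and growth independent of $n$.

## IV. Limits of Linear and Average-Preserving Feedback

**Theorem 1.** *Consider the torus $\mathbb T_N$.*

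*(a) Let $u=-Ax$ be a linear protocol of range $\rho$ with $\sum_j|A_{ij}|\le K$ for all $i$. Set $b=2$ if $A$ is the Laplacian of an undirected graph with nonnegative weights, and $b=1$ otherwise. For $0<p<\alpha$ and large $N$, every steady state satisfies*
$$\mathcal D_p^{\,\alpha}\ \ge\ c\int_1^{N^b}t^{-d(\alpha-1)_+/b}\,dt,\qquad c=c(\alpha,p,d,\rho,K).$$

*(b) Let $\alpha>1$ and $u_i=\sum_{j\sim i}F_{ij}$, where the flows $F_{ij}=-F_{ji}$ are arbitrary measurable processes. Suppose that $\mathbb E\|y(t)\|_1\le nY$ and $\sum_e\mathbb E|F_e(t)|\le nU$ for all $t$, with $Y,U>0$. Then*
$$Y^{\alpha-1}U\ \ge\ c_\alpha N^{1-d(\alpha-1)}.$$

*Proof.* (a) Let $P_t=e^{-tA}$, whose rows sum to one. For $t\ge1$, let $B_i$ be the ball of radius $C_0t^{1/b}$ around $i$. Call $i$ *confined* at time $t$ if $\sum_{k\notin B_i}|P_t(i,k)|\le\frac14$. We claim that at least $3n/4$ nodes are confined when $C_0$ is large.

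For $b=1$, the exponential series bounds the sum by $\sum_{m\ge C_0t/\rho}(Kt)^m/m!\le e^{(eK-C_0/\rho)t}$, so all nodes are confined. For $b=2$, let $f_k=e^{2\pi\mathrm ik_1/N}$. Then
$$\sum_{i,k}P_t(i,k)|f_i-f_k|^2=2f^*(I-P_t)f\le2t\,f^*Af\le Ctn/N^2 .$$
Summing the same bound over the $d$ coordinates gives $\sum_{i,k}P_t(i,k)\operatorname{dist}(i,k)^2\le Ctn$. The claim follows from Markov's inequality.

Fix a small $\varepsilon>0$. For $1\le t\le\varepsilon N^b$, at least half of all pairs $(i,j)$ are *good*, meaning that both nodes are confined and $B_i\cap B_j=\emptyset$. For a good pair, $P_t(i,\cdot)-P_t(j,\cdot)$ sums to at least $\frac12$ over $B_i$. Therefore
$$\|P_t(i,\cdot)-P_t(j,\cdot)\|_\alpha^\alpha\ge2^{-\alpha}|B_i|^{-(\alpha-1)_+}\ge c\,\omega(t),\qquad\omega(t)=t^{-d(\alpha-1)_+/b}.$$

Let $W=\int_1^{\varepsilon N^b}\omega\,dt$, and let $W_{ij}$ be the part of this integral over the times at which $(i,j)$ is good. At time $\varepsilon N^b$, the difference $x_i-x_j$ is a function of $x(0)$ plus an independent symmetric stable variable with $\sigma^\alpha\ge cW_{ij}$. By symmetry and Proposition 1,
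$$\mathbb E|x_i-x_j|^p\ge cW_{ij}^{p/\alpha}\ge cW^{p/\alpha}\,W_{ij}/W .$$
The average of $W_{ij}/W$ over all pairs is at least $\frac12$, and $W\ge c\int_1^{N^b}\omega\,dt$ for large $N$.

(b) Let $f_i=\cos(2\pi i_1/N)$. Then $f\in H$, $\|f\|_\alpha^\alpha\ge n/2$ and $|f^Tu|\le\frac{2\pi}N\sum_e|F_e|$. Take expected absolute values in
$$f^Tz(T)=f^T\big(y(T)-y(0)\big)-\int_0^Tf^Tu\,dt .$$
This gives $c(nT)^{1/\alpha}\le2nY+2\pi nTU/N$. Choose $T=NY/U$. ∎

Thus $\mathcal D_p$ diverges for undirected linear protocols if $d(\alpha-1)\le2$, and for all linear protocols if $d(\alpha-1)\le1$. Part (b) allows centralized controllers with memory. For $1<\alpha<1+1/d$, it excludes every coupling $F_{ij}=\phi(x_j-x_i)$ with $\phi$ odd and $|\phi(s)|\le K|s|$, including clipped consensus.

One more limit applies to every protocol: an agent needs time to recover from its own shocks.

**Proposition 4.** *Let a protocol of any range have growth exponent $\gamma>0$ with constant $K$, and let $\alpha+\gamma>1$. In every steady state and for every $i$,*
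$$\liminf_{r\to\infty}r^{\alpha+\gamma-1}\,\mathbb P(|y_i|>r)\ge c(\alpha,\gamma,K).$$
*In particular $\mathcal D_{\alpha+\gamma-1}=\infty$, and $\Sigma_\alpha\ge cn$ if $\gamma=1$.*

*Proof.* Let $r\ge1$ and $\tau=r^{1-\gamma}/(2K\,14^\gamma)$. Remove from $z_i$ the jumps with size in $[7r,8r]$, and call the remaining noise $\tilde z$. Consider three independent events:

- $\max x(0)-\min x(0)\le r$;
- $\|\tilde z\|_\infty\le r$ on $[0,\tau]$;
- exactly one removed jump occurs in $[0,\tau]$.

Since $\tau r^{-\alpha}\to0$, their intersection has probability $(1-o(1))\,\tau\,\nu([7r,8r])$.

On this intersection, $\max x-\min x\le13r$ as long as $\|\int_0^tu\|_\infty\le r$. By the growth bound, this integral therefore stays at most $r/2$ up to time $\tau$. Hence $x_i(\tau)-x_j(\tau)\ge3r$ for all $j\ne i$, and $y_i(\tau)>r$. ∎

## V. Output Signal Statistics under Nearest-Neighbor Feedback

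Let $\pi$ be a smooth positive function on $\mathbb R^n$ with $\pi(x+s\mathbf 1)=\pi(x)$. Following [9], put

$$u_i(x)=\nu_\alpha\int_0^\infty\frac{\pi(x+ve_i)-\pi(x-ve_i)}{\pi(x)}\,\frac{dv}{v^\alpha}.\tag{3}$$

If $\pi$ is a product of functions of the link differences, the factors not involving $i$ cancel. Then $u$ has range one.

**Proposition 5.** *Assume that $\pi$ is integrable over $H$ and that:*

*(i) the integral of the absolute value in (3) is locally bounded in $x$, and $u$ is locally Lipschitz;*

*(ii) for some $C$, $u_i(x)\le C$ whenever $x_i\ge\max x-2$, and $u_i(x)\ge-C$ whenever $x_i\le\min x+2$.*

*Then (2) has global solutions, and $\pi$, normalized on $H$, is its unique steady state.*

*Proof.* The following claim is proved in the Appendix.

**Claim 1.** *For a protocol satisfying (ii), solutions of (2) do not explode, and there is at most one steady state.*

Regard $g\in C_c^\infty(H)$ as the function $g(M_nx)$ on $\mathbb R^n$. The jump part of the generator in coordinate $i$ is
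$$\int_0^\infty[g(x+se_i)+g(x-se_i)-2g(x)]\,\nu(ds)=\nu_\alpha\int_0^\infty[\partial_ig(x+ve_i)-\partial_ig(x-ve_i)]\frac{dv}{v^\alpha}.$$
The last integral converges absolutely and boundedly in $x$. Indeed, the bracket is $O(v)$ near zero and is supported on a set of $v$ of bounded measure.

Multiply by $\pi$, integrate over $H$, and translate the variable by $\mp vM_ne_i$. By (i) and Fubini's theorem, the result is $-\int_Hu_i\,\partial_ig\,\pi$. This cancels the drift part, so the generator $\mathcal A$ of $y$ satisfies $\int_H(\mathcal Ag)\pi=0$.

Proposition 2 gives a stationary solution of the martingale problem. Up to its exit from any ball, this is a weak solution of the stochastic equation for $y$ [19]. Pathwise uniqueness and Claim 1 identify it with the global solution. ∎

**Theorem 2.** *On any connected weighted graph, the range-one protocol*
$$u_i=-\phi_i\big((Lx)_i\big),\qquad\phi_i(s)=2\nu_\alpha\int_0^\infty\sinh(sv)\,e^{-L_{ii}v^2/2}\,\frac{dv}{v^\alpha},$$
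*has the unique steady state $\mathcal N(0,L^+)$.*

*Proof.* This is (3) for $\pi(x)=e^{-x^TLx/2}$. The function $\phi_i$ is smooth, odd and increasing, and (i) is clear. If $x_i\ge\max x-2$, then $(Lx)_i\ge-2L_{ii}$, so $u_i\le\phi_i(2L_{ii})$. With oddness, this gives (ii). ∎

A scalar nonlinearity applied to the usual consensus term therefore removes the heavy tails entirely. The price is that $\phi_i$ grows faster than any exponential.

To obtain moderate growth, we take an unweighted graph, a parameter $w>0$, and the target

$$\pi_w(x)=\prod_{e\in\mathcal E}\langle\nabla_ex\rangle^{-w}.$$

With $s_j=x_j-x_i$, formula (3) becomes

$$u_i(x)=\nu_\alpha\int_0^\infty\big[q(v)-q(-v)\big]\frac{dv}{v^\alpha},\qquad q(v)=\prod_{j\sim i}\Big(\frac{\langle s_j\rangle}{\langle s_j-v\rangle}\Big)^{w}.\tag{4}$$

We call (4) the *Student protocol*, after the form of the link factors.

**Lemma 1.** *Let $\kappa=w\deg(i)>1$. Then $u_i$ is continuously differentiable and satisfies (i) and (ii). If also $\kappa>\alpha$, then $|u_i|\le C\langle\max_j|s_j|\rangle^{\kappa-\alpha}$, where $C=C(\alpha,w,\deg(i))$.*

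The proof is in the Appendix. To study $\pi_w$, use the identity
$$\langle s\rangle^{-w}=C_w\int_0^\infty a^{w/2-1}e^{-a(1+s^2)/2}\,da$$
on each link. Integrating out $x$ leaves the measure

$$\mu_{\mathcal G}(da)\ \propto\ \mathcal T_{\mathcal G}(a)^{-1/2}\prod_ea_e^{w/2-1}e^{-a_e/2}\,da_e .\tag{5}$$

Thus $\pi_w$ is integrable exactly when (5) is finite. In that case, $\pi_w$ is sampled by drawing weights $a$ from $\mu_{\mathcal G}$ and then $y$ from $\mathcal N(0,L(a)^+)$. In particular,

$$\mathbb E|x_i-x_j|^p=c_p^p\,\mathbb E\,R_{ij}(a)^{p/2}.\tag{6}$$

For $F\subseteq\mathcal E$, let $k(F)$ be the number of components left when $F$ is deleted, and define
$$\chi(F)=w|F|-k(F)+1 .$$

**Lemma 2.** *Suppose that $\chi(F)>0$ for all nonempty $F$. Then (5) is finite. For nonempty $F$ and $0<\theta<\min_{F'\supseteq F}\chi(F')$, there is $C=C(\mathcal G,w,\theta)$ such that*
$$\mu_{\mathcal G}(a_e<\delta\text{ for all }e\in F)\le C\delta^{\theta/2},\qquad0<\delta<1 .$$

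*Proof.* Put $t_e=-\log a_e$ and $F_s=\{e:t_e>s\}$, so that $\sum_et_e^+=\int_0^\infty|F_s|\,ds$. The spanning tree built greedily from the largest weights has exactly $k(F_s)-1$ links in $F_s$. Hence
$$\mathcal T_{\mathcal G}(a)\ge\exp\Big(-\int_0^\infty(k(F_s)-1)\,ds\Big).$$
In the variables $t_e$, the density in (5) is therefore at most
$$\exp\Big(-\frac12\int_0^\infty\chi(F_s)\,ds\Big)\prod_e\psi(t_e),\qquad\psi(t)=\exp\Big(\frac w2t^--\frac12e^{-t}\Big).$$

Choose $\eta>0$ with $\chi(F')\ge\eta|F'|$ for all $F'$. The function $\psi(t)e^{-\varepsilon\eta t^+/2}$ is integrable for every $\varepsilon>0$, which proves finiteness.

Now choose $\varepsilon$ with $(1-\varepsilon)\min_{F'\supseteq F}\chi(F')\ge\theta$. On the event in question, $F_s\supseteq F$ for $s<\log(1/\delta)$. Splitting $\chi=(1-\varepsilon)\chi+\varepsilon\chi$ bounds the density there by $\delta^{\theta/2}\prod_e\psi(t_e)e^{-\varepsilon\eta t_e^+/2}$. ∎

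**Theorem 3.** *Let $\mathcal G$ be unweighted, and suppose that $\chi(F)>0$ for all nonempty $F$. Then $\pi_w$ is the unique steady state of the Student protocol. For $i\ne j$ and $p>0$,*
$$\mathbb E|x_i-x_j|^p<\infty\iff p<\theta_{ij}:=\min\{\chi(F):F\text{ separates }i\text{ from }j\}.$$

*Proof.* Taking for $F$ the links at a node shows that $w\deg(i)>1$. Lemmas 1 and 2 and Proposition 5 give the first statement.

If the links of weight below $\delta$ do not separate $i$ from $j$, then $R_{ij}(a)\le n/\delta$. By Lemma 2, $\mu_{\mathcal G}(R_{ij}(a)>n/\delta)\le C\delta^{\theta/2}$ for every $\theta<\theta_{ij}$. With (6), this gives finiteness for $p<\theta_{ij}$.

Conversely, let $F$ attain the minimum. Choose one representative in each of its $k$ components, with $i$ representing the first, and fix $x_i=0$. Let the $m$th representative range over $[2mr,(2m+1)r]$ for $m\ge2$. Let every other state lie within one of the state of its representative.

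For large $r$, this set has volume at least $cr^{k-1}$. On it, $\pi_w\ge cr^{-w|F|}$ and $|x_i-x_j|>r$. Hence $\mathbb P(|x_i-x_j|>r)\ge cr^{-\theta_{ij}}$. ∎

In contrast with the linear case, the tail index is now set by the topology and the design parameter $w$. The stability index does not appear in $\theta_{ij}$.

## VI. Resistance Based Bounds on Lattices

The constants in Theorem 3 depend on the graph. We now obtain bounds that are uniform in the size of the network.

**Theorem 4.** *Let $d\ge2$, $0<\alpha<2$ and $\gamma>2-\alpha$, and set $w=(\alpha+\gamma)/(2d)$. There is $N_0=N_0(d,\alpha,\gamma)$ such that the following holds on $\mathbb T_N$ for all $N\ge N_0$.*

*The Student protocol has range one, growth exponent $\gamma$, and a unique steady state. For $0<p<\alpha+\gamma-1$ and all $i\ne j$,*

$$c\sqrt{R_{ij}}\ \le\ \|x_i-x_j\|_{L^p}\ \le\ C\sqrt{R_{ij}}.\tag{7}$$

*The growth constant and $c,C$ do not depend on $N$, $i$ or $j$. If $\alpha>1$, one may take $\gamma=1$. Then $|u_i|\le K\max_{j\sim i}|x_j-x_i|$, and (7) holds for all $p<\alpha$.*

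By Proposition 4, no protocol with growth exponent $\gamma$ has a larger range of finite moments. The proof transfers estimates from a fixed box to the whole torus through the next lemma.

**Lemma 3.** *Let $\Lambda$ be a connected subgraph of $\mathcal G$, and let (5) be finite for both. Then $\mu_{\mathcal G}(D)\le\mu_\Lambda(D)$ for every decreasing event $D$ that depends only on the weights in $\Lambda$. Also, $\mathbb E\,a_e\le w$ under $\mu_{\mathcal G}$.*

*Proof.* Given the weights outside $\Lambda$, the law of those inside is $\mu_\Lambda$ reweighted by $(\mathcal T_\Lambda/\mathcal T_{\mathcal G})^{1/2}$. The derivative of the logarithm of this factor in $a_e$ is half the resistance across $e$ in $\Lambda$, minus half that in $\mathcal G$. It is nonnegative by Rayleigh's principle, so the factor is increasing.

The same principle shows that the mixed derivatives of $-\frac12\log\mathcal T_\Lambda$ are nonnegative. Proposition 3 thus applies to $\mu_\Lambda$, and an increasing reweighting lowers the probability of $D$.

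Finally, $\mu_{\mathcal G}$ is a product of Gamma laws of mean $w$, reweighted by the decreasing function $\mathcal T_{\mathcal G}^{-1/2}$. Proposition 3 gives $\mathbb E\,a_e\le w$. ∎

*Proof of Theorem 4.* Put $\kappa=\alpha+\gamma=2dw>2$ and $\eta=\frac12(w-\frac1d)>0$. Fix an integer $\ell>\kappa/\eta$, and let $N_0=4\ell+3$. Around each node $v$, consider the box $\Lambda_v=v+[-2\ell,2\ell]^d$ with its lattice links, and its *core* $v+[-\ell,\ell]^d$. The next two claims are proved in the Appendix.

**Claim 2.** *Both in $\mathbb T_N$ and in $\Lambda_v$, every set of links satisfies $\chi(F)\ge\eta|F|$.*

**Claim 3.** *If $F$ separates two nodes of the core within $\Lambda_v$, then $\chi(F)\ge\kappa-1$ in $\Lambda_v$.*

Claim 2 and Theorem 3 give the unique steady state. Lemma 1 gives the growth bound. For $\gamma=1$, the stated form follows because $u_i$ is differentiable and vanishes when all $s_j=0$. By (6), it remains to estimate $R_{ij}(a)$.

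*Step 1: local estimates.* Let $\beta_v$ be the $\ell$th smallest weight in $\Lambda_v$. Let $\tau_v$ be the largest $\delta$ such that the links of $\Lambda_v$ with weight at least $\delta$ connect all nodes of the core. Both are increasing functions of the weights in $\Lambda_v$.

If $\beta_v<\delta$, some $\ell$ links have weight below $\delta$. Every set containing them has $\chi\ge\eta\ell>\kappa$. If $\tau_v<\delta$, the links of weight below $\delta$ separate two core nodes, and Claim 3 applies to every set containing them.

Apply Lemma 2 in the fixed graph $\Lambda_v$, take a finite union over link sets, and use Lemma 3. Uniformly in $N$, we obtain

$$\mathbb E\,\beta_v^{-\kappa/2}\le C,\qquad\mathbb E\,\tau_v^{-p/2}\le C\quad(p<\kappa-1).\tag{8}$$

*Step 2: anchors.* Consider the slices of $\Lambda_v$ that meet the core and are obtained by fixing either the first or the second coordinate. There are $2\ell+1$ disjoint slices of each kind. Call a slice *clean* if all its links have weight at least $\beta_v$. Fewer than $\ell$ links have smaller weight, so clean slices of both kinds exist.

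Each slice is connected, and slices of different kinds intersect. Hence the union $\Gamma_v$ of the clean slices is connected by links of weight at least $\beta_v$. Choose an anchor $o(v)\in\Gamma_v$ in the core.

If $v\sim v'$, a clean slice of the first kind for $v$ meets a clean slice of the second kind for $v'$. So $o(v)$ and $o(v')$ are joined in $\Lambda_v\cup\Lambda_{v'}$ by a path of bounded length, with all weights at least $\min(\beta_v,\beta_{v'})$.

*Step 3: upper bound.* Let $f$ satisfy $\sum_ea_e(\nabla_ef)^2\le1$, and put $\tilde f(v)=f(o(v))$. For $e=\{v,v'\}$, let $r_e=\beta_v^{-1}+\beta_{v'}^{-1}$, and let $Q_e$ be the part of the energy of $f$ carried by $\Lambda_v\cup\Lambda_{v'}$. The Cauchy–Schwarz inequality along paths gives
$$(\nabla_e\tilde f)^2\le Cr_eQ_e,\qquad|f(v)-\tilde f(v)|\le C\tau_v^{-1/2}.$$
The boxes have bounded overlap, so $\sum_eQ_e\le C$.

Let $\vartheta$ be the unit current from $i$ to $j$ in the torus with unit weights. Then $\sum_e\vartheta_e^2=R_{ij}$ and $|\tilde f(i)-\tilde f(j)|=|\sum_e\vartheta_e\nabla_e\tilde f|$. Applying Cauchy–Schwarz again and using (1),

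$$\sqrt{R_{ij}(a)}\le C\Big(\sum_e\vartheta_e^2r_e\Big)^{1/2}+C\tau_i^{-1/2}+C\tau_j^{-1/2}.$$

By (8) and Minkowski's inequality in $L^{\kappa/2}$, the first term has $L^\kappa$ norm at most $C\sqrt{R_{ij}}$. The other two have bounded $L^p$ norm, and $R_{ij}\ge1/(2d)$. This proves the upper bound.

*Step 4: lower bound.* Take $f$ with $f_i-f_j=1$ and $\sum_e(\nabla_ef)^2=1/R_{ij}$. By (1), $R_{ij}(a)\ge1/\sum_ea_e(\nabla_ef)^2$. Jensen's inequality and $\mathbb E\,a_e\le w$ give
$$\mathbb E\,R_{ij}(a)^{p/2}\ge(R_{ij}/w)^{p/2}.\qquad∎$$

Individual agents still suffer heavy-tailed excursions. Excursions of a large part of the network are far rarer.

**Corollary 1.** *In the setting of Theorem 4, let $W$ be the length of the shortest interval containing the states of more than $3n/4$ agents. Then $\mathbb E\,W^p<\infty$ for all $0<p<cN^{d-1}$, with $c$ independent of $N$.*

*Proof.* A set with between $n/4$ and $3n/4$ nodes has at least $c_0N^{d-1}$ boundary links [20]. Let $\beta$ be the $\lceil c_0N^{d-1}\rceil$th smallest weight in the torus. Deleting the links of smaller weight leaves a component with more than $3n/4$ nodes, since otherwise some union of components would violate the boundary bound.

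Thus $W^2\le n\,x^TL(a)x/\beta$. Given $a$, the variable $x^TL(a)x$ is chi-square with $n-1$ degrees of freedom. By Claim 2 and Lemma 2, $\mathbb E\,\beta^{-p/2}<\infty$ for $p<\eta c_0N^{d-1}$. ∎

## VII. Lipschitz Feedback on General Graphs

A larger, but still bounded, range lets us treat general topologies and all $\alpha$ with Lipschitz feedback. Let $\mathcal G$ be weighted with $L_{ii}\le1$, and let
$$m=2\lfloor2/\alpha\rfloor+1\le n .$$

The nodes of a connected graph can be ordered so that consecutive nodes are at distance at most three [21]. Cut this list into *cells* of $m$ consecutive nodes, adding the remainder to the last cell. Each cell has fewer than $2m$ nodes and diameter at most $6m-6$ in $\mathcal G$.

Let $P$ be the matrix whose columns are the indicators of the cells. Then $\bar L=\frac1mP^TLP$ is a Laplacian on the set of cells, with diagonal entries at most two. Let $\operatorname{med}(x)$ be the vector of cell medians, using the midpoint for a cell of even size. The *median protocol* is

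$$u(x)=-x+P(I-\bar L)\operatorname{med}(x).\tag{9}$$

Each agent moves toward the median of its cell, and the medians run linear consensus.

**Theorem 5.** *Under these assumptions, protocol (9) has range at most $12m$ and is $4$-Lipschitz in the maximum norm. From every initial state, $y(t)$ converges in law to*
$$\bar y=M_n\xi+\tilde y .$$
*Here the $\xi_i$ are independent symmetric stable variables with $\sigma^\alpha=1/\alpha$, and*
$$\mathbb E(\tilde y_i-\tilde y_j)^2\le C_\alpha R_{ij},\qquad\mathbb E\|\tilde y\|_2^2\le C_\alpha\operatorname{tr}L^+ .$$
*Consequently $\|x_i-x_j\|_{L^p}\le C_{\alpha,p}\sqrt{R_{ij}}$ in steady state for $0<p<\alpha$, and*

$$\Sigma_\alpha=\frac{(n-1)^\alpha+n-1}{\alpha\,n^{\alpha-1}}.\tag{10}$$

*Proof.* The range follows from the cell diameters. Medians are $1$-Lipschitz, and $I-\bar L$ has norm at most three in both the maximum and the Euclidean operator norm. This gives the Lipschitz constant.

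Define $\xi$ and $h$ by
$$d\xi=-\xi\,dt+dz,\qquad\dot h=-\bar Lh+(I-\bar L)\zeta,\qquad\zeta=\operatorname{med}(\xi),$$
with $\xi(0)=x(0)$ and $h(0)=0$. Since $\operatorname{med}(\xi+Ph)=\zeta+h$, substitution shows that $x=\xi+Ph$ solves (2).

The difference between $\xi$ and the stationary solution driven by the same noise decays like $e^{-t}$. The same is then true of $\zeta$. The differences between coordinates of $h$ obey an exponentially stable linear system. It therefore suffices to study the stationary versions, for which we use a claim proved in the Appendix.

**Claim 4.** *The stationary processes $\zeta_A$, indexed by cells, are independent and centered, and $|\mathbb E\,\zeta_A(0)\zeta_A(t)|\le C_\alpha e^{-c_\alpha|t|}$.*

For cells $A$ and $B$, the stationary difference is
$$h_A-h_B=\int_0^\infty\varphi(s)^T\zeta(-s)\,ds,\qquad\varphi(s)=(I-\bar L)e^{-s\bar L}(e_A-e_B).$$
By Claim 4 and Young's inequality,
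$$\mathbb E(h_A-h_B)^2\le C\int_0^\infty\|\varphi(s)\|_2^2\,ds\le\tfrac92C\,(e_A-e_B)^T\bar L^+(e_A-e_B).$$
Restricting (1) to functions that are constant on cells shows that the last quadratic form is at most $mR_{ij}$ for $i\in A$ and $j\in B$.

Put $\tilde y=M_nPh$. The first variance bound is proved, and the second follows from $\sum_{i,j}R_{ij}=2n\operatorname{tr}L^+$. The $L^p$ bound follows because $R_{ij}\ge1/L_{ii}\ge1$ for $i\ne j$.

Finally, $\tilde y_i$ has finite variance, so $\mathbb P(|\tilde y_i|>\varepsilon r)=o(r^{-\alpha})$ for every $\varepsilon>0$. Hence $\bar y$ and $M_n\xi$ have the same tail constants, and Proposition 1 gives (10). ∎

The vector $M_n\xi$ is the steady state of the linear protocol on the complete graph with $L=M_n$. So (10) is the value found in [1] for that graph, in our normalization, and it is now attained even on a path. For $\alpha\ge1$ it is at most $2n/\alpha$. By Proposition 4, this is optimal up to a constant among all protocols with the same linear growth bound, including centralized ones.

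The topology enters only through $\tilde y$, and the bound on $\tilde y$ is the $\mathcal H_2$ measure. Any Gaussian design for $L$ therefore carries over as a guarantee.

## VIII. Examples

**Example 1** (Mean disagreement on tori). The table gives the order of $\mathcal D_1$ from Theorems 1 and 4, for bounded range and gain.

| $d$ | $\alpha$ | Undirected linear | Any linear | Student, $\gamma=1$ |
|---|---|---|---|---|
| 2 | $6/5$ | at least $N^{4/3}$ | at least $N^{1/2}$ | $\sqrt{\log N}$ |
| 3 | $6/5$ | at least $N^{7/6}$ | at least $N^{1/3}$ | $1$ |
| 4 | $6/5$ | at least $N$ | at least $N^{1/6}$ | $1$ |

**Example 2** (Design via redundancy). Let $w>1$. Since $k(F)-1\le|F|$, Theorem 3 applies on every unweighted graph. If a separating set leaves three or more components, we can merge a component containing neither $i$ nor $j$ with an adjacent one, and this lowers $\chi$. Hence $\theta_{ij}=w\lambda_{ij}-1$, where $\lambda_{ij}$ is the size of a minimum cut between $i$ and $j$. Every additional link-disjoint route between two agents raises their tail index by $w$.

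## IX. Discussion

The loss of coherence under stable noise is not a fundamental limit of local feedback. With nearest-neighbor measurements and linear growth, the critical dimension returns to two for every $\alpha>1$. With Lipschitz feedback of bounded range, the heavy tails can be made independent of the topology.

The results have restrictions. The noise is symmetric and independent across agents. The protocols of Sections V and VI need its exact law, and we give no rate of convergence for them. The median protocol needs an assignment of agents to cells. None of the protocols preserves the average, which Theorem 1(b) shows to be necessary, at bounded mean flow, when $1<\alpha<1+1/d$. We do not claim that the Gaussian scaling is optimal among all nonlinear protocols.

For the Student family, the condition $\gamma>2-\alpha$ is essentially sharp. If $w<1/d$, then $\chi(\mathcal E)<0$ on large tori, and the volume estimate in Theorem 3 shows that $\pi_w$ is not integrable. Whether some other nearest-neighbor protocol of linear growth is coherent for $\alpha\le1$ remains open.

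## Appendix

*Proof of Claim 1.* Fix a path of $z$ and a finite time horizon. The horizon splits into finitely many intervals $[t_k,t_{k+1})$ on which $\|z(t)-z(t_k)\|_\infty\le1$. On such an interval, $g(t)=x(t)-z(t)+z(t_k)$ satisfies $\dot g=u(x)$. An index maximizing $g$ has $x_i\ge\max x-2$. By (ii), $\max g$ grows at rate at most $C$, and likewise $\min g$ falls at rate at most $C$. So there is no explosion.

Suppose that there are two steady states. The normalized positive and negative parts of their difference are then mutually singular steady states. Choose $B$ so that both give positive mass to $Q=H\cap[-B,B]^n$.

Remove from $z$ the jumps with size in $J=[1,2B+5]$. For small $t$, the following event has positive probability: each coordinate has exactly one removed jump before $t$, and the remaining noise stays within $\frac12$ of zero. On this event, condition on the jump times and on the remaining noise. The vector $s\in J^n$ of jump sizes then has a density bounded below.

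If $t$ is small enough, Gronwall's inequality gives, for every $x(0)\in Q$,
$$x(t)=x(0)+s+\Psi(s),$$
where $\|\Psi\|_\infty\le1$ and $\Psi$ is $\frac12$-Lipschitz in the maximum norm. The map $s\mapsto x(t)$ is $\frac32$-Lipschitz. By the contraction principle, its image contains the cube $[B+2,B+4]^n$.

Hence the law of $x(t)$ dominates a fixed multiple of Lebesgue measure on this cube, for every $x(0)\in Q$. Both steady states then dominate a multiple of the projection of that measure to $H$. This contradicts their singularity. ∎

*Proof of Lemma 1.* For $(s_j)$ in a bounded set, $q(v)-q(-v)$ and its derivatives in the $s_j$ are $O(\min(v,v^{-\kappa}))$. This gives (i) and differentiability.

We have $q(0)=1$ and $|(\log q)'|\le\kappa/2$. So the interval $0<v\le1$ contributes a bounded amount to (4), uniformly in $(s_j)$.

For $v\ge1$, use $q(\pm v)\le\sum_j(\langle s_j\rangle/\langle s_j\mp v\rangle)^\kappa$. Fix $s=\pm s_j$, and let $\kappa>\alpha$. If $v\le|s|/2$, the ratio $\langle s\rangle/\langle s-v\rangle$ is at most two. If $v\ge\max(1,|s|/2)$, then $v\ge\langle s\rangle/3$. Therefore
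$$\int_1^\infty\frac{\langle s\rangle^\kappa}{\langle s-v\rangle^\kappa}\frac{dv}{v^\alpha}\le2^\kappa\int_1^{\langle s\rangle}v^{\kappa-\alpha-1}dv+3^\alpha\langle s\rangle^{\kappa-\alpha}\int_{\mathbb R}\langle v\rangle^{-\kappa}dv\le C\langle s\rangle^{\kappa-\alpha}.$$
This is the growth bound.

For (ii), suppose that all $s_j\le2$, and let $v\ge1$. Then $\langle s_j\rangle/\langle s_j-v\rangle\le\sqrt5$ and $\langle s_j+v\rangle/\langle s_j-v\rangle\le1+C/v$. Hence $q(v)\le C$ and $q(v)/q(-v)\le1+C/v$. It follows that $q(v)-q(-v)\le C/v$, which is integrable against $v^{-\alpha}$ on $[1,\infty)$. So $u_i\le C$. The other half of (ii) follows from $u(-x)=-u(x)$. ∎

*Proof of Claim 2.* Build a random spanning tree of a box with $S$ nodes per side as follows. Choose a coordinate direction uniformly and take all links parallel to it. Then add a spanning tree of a uniformly chosen perpendicular slice. A given link is used with probability at most $1/d+1/S$.

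Every spanning tree contains at least $k(F)-1$ links of $F$. Taking expectations gives $k(F)-1\le(1/d+1/S)|F|$. The same bound holds on $\mathbb T_N$ with $S=N$, since the torus contains the box as a spanning subgraph. In both cases $S\ge4\ell+1>1/\eta$, so
$$\chi(F)\ge(w-1/d-\eta)|F|=\eta|F|.\qquad∎$$

*Proof of Claim 3.* If $|F|\ge\ell$, Claim 2 gives $\chi(F)\ge\eta\ell>\kappa$. Otherwise, one of the $\ell$ shells $\{i:\|i-v\|_\infty=s\}$, $\ell<s\le2\ell$, contains no link of $F$. This shell is connected because $d\ge2$, so it lies in one component of $\Lambda_v-F$.

Every other component lies strictly inside or strictly outside the shell. Let $k_{\rm in}$ and $k_{\rm out}$ be their numbers. Since two core nodes are separated, $k_{\rm in}\ge1$. Split $F$ into the links $F_{\rm in}$ with an end strictly inside and the links $F_{\rm out}$ with an end strictly outside.

The outer components are also components of $\Lambda_v-F_{\rm out}$. So $\chi(F_{\rm out})\ge0$ gives $w|F_{\rm out}|\ge k_{\rm out}$.

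Each inner component is a nonempty finite subset of $\mathbb Z^d$, and so is the union of all of them. Each of these $k_{\rm in}+1$ sets has at least $2d$ boundary links, all in $F_{\rm in}$. A link lies in at most two of these boundaries. Hence $|F_{\rm in}|\ge d(k_{\rm in}+1)$, and
$$\chi(F)\ge wd(k_{\rm in}+1)-k_{\rm in}=\frac\kappa2+\Big(\frac\kappa2-1\Big)k_{\rm in}\ge\kappa-1.\qquad∎$$

*Proof of Claim 4.* Different cells use different noise sources, which gives independence. If $|\zeta_A|>r$, at least $(m+1)/2$ of the independent variables $|\xi_i|$, $i\in A$, exceed $r$. Therefore $\mathbb P(|\zeta_A|>r)\le Cr^{-\alpha(m+1)/2}$. Since $\alpha(m+1)/2>2$, we have $\|\zeta_A\|_{L^q}\le C$ for some $q>2$. By symmetry, $\zeta_A$ is centered.

For $t>0$, the vector $\xi'=\xi(t)-e^{-t}\xi(0)$ is independent of $\xi(0)$. Its coordinates are independent and symmetric stable, with smaller scale than those of $\xi$. Its median $\zeta'$ over $A$ is thus centered, and $\|\zeta'\|_{L^q}\le C$.

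Moreover $|\zeta_A(t)-\zeta'|\le e^{-t}\max_{i\in A}|\xi_i(0)|$, so $\|\zeta_A(t)-\zeta'\|_{L^{\alpha/2}}\le Ce^{-t}$. Hölder interpolation between $L^{\alpha/2}$ and $L^q$ gives $\|\zeta_A(t)-\zeta'\|_{L^2}\le Ce^{-ct}$. Since $\mathbb E\,\zeta_A(0)\zeta'=0$, the Cauchy–Schwarz inequality completes the proof. ∎
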